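\documentclass[letterpaper, 11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{mainthm}{Main Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\arsinh}{arsinh}

\title{A short proof of the mean field approximation of $N$-player games\\ with singular controls, for monotone feedback and coercive costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

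\begin{document}

\maketitle

\begin{abstract}
We give a short, elementary proof of the approximation theorem of Cao, Guo and Lee for one-dimensional games with singular controls, with a correction to its second part. Consider a solution of their mean field game (MFG) with velocity bound $\theta$ and a nonincreasing feedback, and let $N$ players start independently from its initial law. Under their assumptions, (i) the feedback is an $O(N^{-1/2})$-Nash equilibrium of the $N$-player game of bounded velocity. If the cost is also coercive, (ii) it is an $O(N^{-1/2}+\theta^{-\alpha})$-Nash equilibrium of the game of finite variation for large $N$, where $\alpha>0$ and the constants depend on neither $N$ nor $\theta$. The original statement of (ii) has no coercivity condition, and we show that it is then false. The proof consists of one coupling estimate, a truncation and averaging of the deviating control, and a moment bound. It uses no partial differential equation.
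\end{abstract}

\section{Introduction}

Mean field games (MFGs) were introduced in \cite{HMC2006,LL2007} as tractable substitutes for games with many players. The substitution is justified by showing that the optimal feedback of the MFG is an approximate Nash equilibrium (NE) of the $N$-player game. The usual argument couples the players with independent copies of the representative player, and it relies on a Lipschitz feedback; see \cite{CD2013} and, for a recent instance, \cite{LM2026}.

{\bf Games with singular controls.}
When the cost of a control is proportional to its variation, the optimal feedback is typically discontinuous, even under a velocity bound $\theta$. Without that bound, the states themselves may jump. The Main Theorem of Cao, Guo and Lee \cite{CGL} addresses both cases. It states that the optimal control of the MFG of bounded velocity is a) an $\epsilon_N$-NE of the $N$-player game of bounded velocity, and b) an $(\epsilon_N+\epsilon_\theta)$-NE of the $N$-player game of finite variation. Here $\epsilon_N=O(N^{-1/2})$, and $\epsilon_\theta\to0$ as $\theta\to\infty$. Their derivation uses the Hamilton--Jacobi--Bellman equation, convexity of the value function, an optimal feedback of finite variation, and several auxiliary particle systems.

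{\bf Our work.}
We replace these tools by three observations.
\begin{enumerate}
\item A control of finite variation acquires a bounded velocity when it is truncated and then averaged over a short time. Neither operation uses more fuel.
\item The Lasry--Lions condition, tested against a Dirac mass, bounds the fuel used in equilibrium uniformly in $\theta$.
\item If the distance between two coupled states is measured by its absolute value instead of its square, a nonincreasing feedback contributes exactly minus the distance between the two controls. One Gronwall argument then compares both states and costs, in both games.
\end{enumerate}
The argument allows all adapted deviations, where \cite{CGL} allows monotone Markovian ones. In b) it gives a power rate for $\epsilon_\theta$ and an $\epsilon_N$ free of $\theta$.

Two points in the statement need care. First, b) is false under the assumptions listed in \cite{CGL}, because a player may profit from an arbitrarily long jump. We prove it under a coercivity condition, (A7) below. This condition is necessary outside one borderline case, and in that case we give a counterexample. Second, we take the initial states to be independent samples from the initial law of the MFG. The statement in \cite{CGL} mentions only permutation invariance, but the proof there uses independence, and invariance alone is not enough. Section~\ref{sec:discussion} proves these negative claims.

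{\bf Other related work.}
The coupling is the classical one \cite{Sznitman}. Giving the deviating player's control process to her mean field copy is also standard \cite{CD2013}. The use of a monotone feedback in the coupling comes from \cite{CGL}, where the resulting term is discarded. We keep it by multiplying by a sign, as in the $L^1$ theory of monotone equations \cite{BS1973}.

Approximation of singular controls by Lipschitz ones appears in \cite{MT1989}, and moving averages serve this purpose for MFGs in \cite{FH2017}. For a fixed number of players and monotone controls, Dianetti and Ferrari \cite{DF2018} show under a coercivity condition that equilibria in Lipschitz strategies are approximate equilibria of the singular game. Their Remark~2.5 shows that free fuel can destroy equilibria, and Example~\ref{ex:border} is in the same spirit. Approximate equilibria for particular MFGs of finite variation are constructed in \cite{CDGL,CG2019}.

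\section{Problem formulations and main results}

The initial time $s$ of \cite{CGL} is shifted to $0$, so $T$ denotes the remaining horizon. Fix $\sigma>0$ and a law $\mu_0$ on $\R$ with a finite second moment. A filtered probability space carries an $N$-dimensional Brownian motion $(W^1,\dots,W^N)$ and $\mathcal F_0$-measurable initial states $x^1,\dots,x^N$, which are i.i.d.\ with law $\mu_0$.

\subsection{The $N$-player games and the MFG}

A \emph{control} is an adapted c\`adl\`ag process $\xi$ on $[0,T]$ with integrable total variation, extended by $0$ to negative times. Write $\xi=\xi^+-\xi^-$ for its Jordan decomposition, and set
\[
V_t(\xi)=\xi^+_t+\xi^-_t,\qquad \Lambda_t(\xi)=\gamma_1\xi_t^++\gamma_2\xi_t^-,\qquad \|\xi\|=\E\int_0^TV_t(\xi)\,dt .
\]
Thus $V$ is the fuel used and $\Lambda$ is its cost. Let $\U$ be the set of controls, and $\U_\theta$ the set of absolutely continuous controls with $\xi_0=0$ and $|\dot\xi|\le\theta$.

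We always assume $\gamma_1+\gamma_2>0$. Any other decomposition of $\xi$ into nondecreasing parts then gives the same states at a higher cost, so nothing is lost by using the Jordan one. With $\ell(z)=\max(\gamma_1z,-\gamma_2z)$, we have $\Lambda_T(\xi)=\int_0^T\ell(\dot\xi_t)\,dt$ on $\U_\theta$.

{\bf $N$-player games.}
Player $i$ has the state
\begin{equation}\label{eq:N}
dX^i_t=\frac1N\sum_{j=1}^Nb_0(X^i_t,X^j_t)\,dt+\sigma\,dW^i_t+d\xi^i_t,\qquad X^i_{0-}=x^i,
\end{equation}
and the cost
\[
\E\biggl[\int_0^T\frac1N\sum_{j=1}^Nf_0(X^i_t,X^j_t)\,dt+\Lambda_T(\xi^i)\biggr].
\]
The game is called (N-FV) if the controls range over $\U$, and (N-BD) if they range over $\U_\theta$.

{\bf MFG of bounded velocity.}
Put $b(x,\mu)=\int b_0(x,y)\,\mu(dy)$ and $f(x,\mu)=\int f_0(x,y)\,\mu(dy)$. Given a flow of laws $\{\mu_t\}$, a control $\xi$ has the state and cost
\begin{gather*}
dY^\xi_t=b(Y_t^\xi,\mu_t)\,dt+\sigma\,dW^1_t+d\xi_t,\qquad Y^\xi_{0-}=x^1,\\
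J(\xi)=\E\biggl[\int_0^Tf(Y^\xi_t,\mu_t)\,dt+\Lambda_T(\xi)\biggr].
\end{gather*}

\begin{definition}[Solution of (MFG-BD)]
A solution is a flow $\{\mu_t\}$ and a Borel function $\varphi:[0,T]\times\R\to[-\theta,\theta]$ with two properties. First, the i.i.d.\ processes
\begin{equation}\label{eq:copies}
d\bar X^i_t=\bigl(b(\bar X^i_t,\mu_t)+\varphi(t,\bar X^i_t)\bigr)dt+\sigma\,dW^i_t,\qquad \bar X_0^i=x^i,
\end{equation}
have law $\mu_t$ at each time $t$. Second, $\xi^*_t=\int_0^t\varphi(r,\bar X^1_r)\,dr$ minimizes $J$ among the controls in $\U_\theta$ that are adapted to their own state.
\end{definition}

An equation in $\R^d$ with a bounded Borel drift and noise $\sigma\,dW$ has a pathwise unique strong solution \cite{Ver}. For bounded $b_0$, this applies to \eqref{eq:copies}, and to \eqref{eq:N} when every player \emph{follows $\varphi$}, that is, $d\xi_t^i=\varphi(t,X^i_t)\,dt$. Let $J^N_*$ be each player's cost in that case. By symmetry, only deviations of player~1 need to be considered.

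\begin{definition}[$\epsilon$-Nash equilibrium]
A \emph{deviation} is a control $\xi$ together with an adapted solution of \eqref{eq:N} in which $\xi^1=\xi$ and the other players follow $\varphi$. Its cost to player~1 is $J^N(\xi)$. We call $\varphi$ an $\epsilon$-NE of (N-FV) if $J^N(\xi)\ge J^N_*-\epsilon$ for all deviations, and an $\epsilon$-NE of (N-BD) if this holds for all deviations in $\U_\theta$.
\end{definition}

A deviation may come from an open-loop or a closed-loop rule. In particular, the Markovian deviations of \cite{CGL} are included.

\subsection{Main results}

We keep the labels of \cite{CGL} and list only the part of each assumption that we use. Their smoothness assumption (A3) is not needed.
\begin{itemize}
\item[(A1).] $b_0$ and $f_0$ are $L$-Lipschitz in each variable, and $|b_0|\le L$.
\item[(A2).] The function $g(x)=f(x,\delta_0)=f_0(x,0)$ is convex.
\item[(A4).] $\gamma_1+\gamma_2>0$.
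\item[(A5).] $\int(f(x,\mu)-f(x,\nu))\,(\mu-\nu)(dx)\ge0$ for all laws $\mu,\nu$ with finite second moments.
\item[(A6).] The feedback $\varphi(t,x)$ of the MFG solution is nonincreasing in $x$.
\end{itemize}
For part b) we add the following condition.
\begin{itemize}
\item[(A7).] (Coercivity) $\gamma_1,\gamma_2\ge0$, and $\Psi(z):=g(z)+\ell(z)/T\to+\infty$ as $|z|\to\infty$.
\end{itemize}
For example, (A7) holds if $\gamma_1,\gamma_2>0$ and $g$ is bounded below. If it holds for one horizon, it holds for all shorter ones.

Throughout, $C$ denotes a constant that depends only on $b_0,f_0,\sigma,\gamma_1,\gamma_2,T$ and $\mu_0$, and the same goes for $\alpha$ and $N_0$. None of them depends on $N$, on $\theta$, or on the choice of MFG solution.

\begin{mainthm}
Let $(\varphi,\{\mu_t\})$ be any solution of \emph{(MFG-BD)} with velocity bound $\theta$, and let the initial states be i.i.d.\ with law $\mu_0$. Assume \emph{(A1)}, \emph{(A4)} and \emph{(A6)}.
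\begin{itemize}
\item[a).] For every $N$, $\varphi$ is an $\epsilon_N$-NE of \emph{(N-BD)} with $\epsilon_N=C(1+\theta)/\sqrt N$.
\item[b).] Assume also \emph{(A2)}, \emph{(A5)} and \emph{(A7)}. There are $\alpha>0$ and $N_0$ such that, for $N\ge N_0$ and $\theta\ge1$, $\varphi$ is an $(\epsilon_N+\epsilon_\theta)$-NE of \emph{(N-FV)} with $\epsilon_N=C/\sqrt N$ and $\epsilon_\theta=C\theta^{-\alpha}$.
\end{itemize}
\end{mainthm}

Existence and uniqueness of the MFG solution are the subject of a separate theorem in \cite{CGL}; see also \cite{Lacker2015}. We neither use nor reprove it.

\begin{remark}
In \cite{CGL} the initial states are permutation invariant, and the mean field is defined as the deterministic limit of the empirical laws. By de Finetti's theorem, an infinite sequence with both properties is i.i.d. Other initial laws are treated in Remark~\ref{rem:initial}.
\end{remark}

\section{Derivation of the Main Theorem}

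The three subsections carry out the three observations of the introduction. Theorem~\ref{thm:velocity} and Proposition~\ref{prop:fuel} are needed only for part b).

\subsection{Control problems}

Assume (A1) and (A4), and fix a weakly continuous flow $\{\mu_t\}$ with bounded first moments $m_t=\int|y|\,\mu_t(dy)$. We begin with the standard fact that extra information is useless to a single controller; cf.\ \cite[Chapter~3]{Krylov}.

\begin{lemma}\label{lem:info}
The infimum of $J$ over $\U_\theta$ equals its infimum over the controls in $\U_\theta$ adapted to their own state, and does not depend on the probability space. In particular, a solution of \emph{(MFG-BD)} satisfies $J(\xi^*)\le J(\eta)$ for all $\eta\in\U_\theta$.
\end{lemma}

\begin{proof}
By Gronwall's inequality, $J(\eta)$ is continuous in $\dot\eta\in L^1(dt\otimes dP)$. So it suffices to consider adapted step velocities, with a finite time grid and a finite set of values. Once the grid and the set are fixed, this is a Markov decision problem with finitely many steps and actions. Backward induction gives a minimizer whose action at each grid time is a Borel function of the current state. Its cost is the same on every probability space.
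\end{proof}

Since the drift is bounded, a state stays close to its control. With $A_t=|x^1|+LT+\sigma|W^1_t|$, every control satisfies
\begin{equation}\label{eq:close}
|Y^\xi_t-\xi_t|\le A_t,\qquad |f(Y_t^\xi,\mu_t)-g(\xi_t)|\le Z_t:=L(A_t+m_t).
\end{equation}

\begin{theorem}\label{thm:velocity}
Assume also \emph{(A2)} and \emph{(A7)}. Let $p\in(1,2]$, $M=(\int_0^Tm_t^p\,dt)^{1/p}$ and $\alpha=\frac{p-1}{3p}$. For every $\xi\in\U$ and $\theta\ge1$ there is $\eta\in\U_\theta$ with
\[
J(\eta)\le J(\xi)+C(1+M)(1+\|\xi\|)\,\theta^{-\alpha}.
\]
\end{theorem}

\begin{proof}
Choose $R_0\ge1$ so that the convex function $\Psi$ attains its minimum in $[-R_0,R_0]$. Put $R=R_0\theta^{1/3}$ and $w=2R/\theta$, and define
\[
\rho_t=\max(-R,\min(\xi_t,R)),\qquad \eta_t=\frac1w\int_{t-w}^t\rho_r\,dr .
\]
Then $|\dot\eta_t|=|\rho_t-\rho_{t-w}|/w\le\theta$, so $\eta\in\U_\theta$. Write $V=V(\xi)$.

Step 1: truncation. Both $\rho_t$ and $\xi_t-\rho_t$ are nondecreasing functions of $\xi_t$. Their increments therefore never have opposite signs, and their Jordan parts add up to those of $\xi$. Hence, for every $t$,
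\[
\Lambda_T(\xi)-\Lambda_T(\rho)=\Lambda_T(\xi-\rho)\ge\ell(\xi_t-\rho_t)=\ell(\xi_t)-\ell(\rho_t)\ge T\bigl(g(\rho_t)-g(\xi_t)\bigr).
\]
The last inequality is $\Psi(\xi_t)\ge\Psi(\rho_t)$. Averaging over $t$ gives
\[
J(\rho)-J(\xi)\le\E\int_0^T\Bigl[\bigl(f(Y^\rho_t,\mu_t)-g(\rho_t)\bigr)-\bigl(f(Y^\xi_t,\mu_t)-g(\xi_t)\bigr)\Bigr]dt .
\]
The integrand is at most $2Z_t$ by \eqref{eq:close}. It vanishes when $V_t\le R$, since then $\rho=\xi$ on $[0,t]$. The set $\{V_t>R\}$ has $dt\otimes dP$-measure at most $\|\xi\|/R$, so H\"older's inequality yields
\[
J(\rho)-J(\xi)\le C(1+M)(\|\xi\|/R)^{1-1/p}\le C(1+M)(1+\|\xi\|)\,\theta^{-\alpha}.
\]

Step 2: averaging. The control $\eta$ is the difference of the moving averages of $\rho^+$ and $\rho^-$, which are nondecreasing. Thus $\eta^\pm_T\le\rho_T^\pm$ and $\Lambda_T(\eta)\le\Lambda_T(\rho)$. Gronwall's inequality gives $\int_0^T|Y^\eta_t-Y^\rho_t|\,dt\le e^{LT}\int_0^T|\eta_t-\rho_t|\,dt$.

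Let $\delta=T\theta^{-1/2}$. Bound $|\eta_t-\rho_t|$ by $V_t-V_{t-w}$ before time $T-\delta$, and by $2R$ afterwards. Since $\delta\,\E V_{T-\delta}\le\|\xi\|$,
\[
J(\eta)-J(\rho)\le C\bigl(w\,\E V_{T-\delta}+2R\delta\bigr)\le C(1+\|\xi\|)\,\theta^{-1/6}.
\]
As $\alpha\le1/6$, the two steps prove the theorem.
\end{proof}

Under (A2) and (A7), the convex function $\Psi$ grows at least linearly. Also $\Lambda_t(\xi)=\ell(\xi_t)+(\gamma_1+\gamma_2)\min(\xi^+_t,\xi_t^-)$ and $V_t(\xi)=|\xi_t|+2\min(\xi_t^+,\xi_t^-)$. So there is $\kappa>0$ such that every control satisfies
\begin{equation}\label{eq:coercive}
g(\xi_t)+\Lambda_t(\xi)/T\ge\kappa V_t(\xi)-C .
\end{equation}

\subsection{Game (MFG-BD)}

From now on $(\varphi,\{\mu_t\})$ is a solution of (MFG-BD). The flow changes with $\theta$, so we need moment bounds that do not. For the variance, apply It\^o's formula to $(\bar X^1_t-\bar X_t^2)^2$, whose mean is $2\Var(\mu_t)$. By (A1) and (A6), $\Var(\mu_t)\le\Var(\mu_0)+\sigma^2t+2L\int_0^t\Var(\mu_r)\,dr$. Hence
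\begin{equation}\label{eq:var}
\sup_{t\le T}\Var(\mu_t)\le C .
\end{equation}

\begin{proposition}\label{prop:fuel}
Assume \emph{(A1)}, \emph{(A2)}, \emph{(A4)}, \emph{(A5)} and \emph{(A7)}. There is $p\in(1,2]$, depending only on the same data as $C$, such that $\|\xi^*\|+\int_0^Tm_t^p\,dt\le C$.
\end{proposition}

\begin{proof}
Let $u(t)=1+\E V_t(\xi^*)$ and $\Lambda=\Lambda(\xi^*)$. By (A5) for the pair $\mu_r,\delta_0$, and by \eqref{eq:close},
\[
\E f(\bar X^1_r,\mu_r)-f(0,\mu_r)\ge\E g(\bar X^1_r)-g(0)\ge\E g(\xi_r^*)-C .
\]
Fix $t<T$, and let $Y$ be the state of the stopped control $\xi^*_{\cdot\wedge t}$. It satisfies
\[
\E f(Y_r,\mu_r)-f(0,\mu_r)\le L\,\E|Y_r|\le Cu(t).
\]
The stopped control agrees with $\xi^*$ up to time $t$ and costs at least as much. The two displays therefore give
\[
\E\biggl[\int_t^Tg(\xi_r^*)\,dr+\Lambda_T-\Lambda_t\biggr]\le C(T-t)\,u(t).
\]
Now $\Lambda_T-\Lambda_t\ge\frac1T\int_t^T(\Lambda_r-\Lambda_t)\,dr$ and $\E\Lambda_t\le Cu(t)$. By \eqref{eq:coercive}, there is a constant $\beta\in(0,1]$, depending only on the data, such that
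\[
U(t):=\int_t^Tu(r)\,dr\le\beta^{-1}(T-t)\,u(t).
\]
As in Gehring's lemma, this inequality improves integrability. It says that $U(t)(T-t)^{-\beta}$ is nonincreasing, and it gives $U(0)\le T/\beta$ because $u(0)=1$. Since $u$ is nondecreasing,
\[
u(t)\le U(t)/(T-t)\le C(T-t)^{\beta-1}.
\]
Finally, $\|\xi^*\|\le U(0)$, and $m_t\le Cu(t)$ by \eqref{eq:close}. Take $p=1+\beta$.
\end{proof}

\subsection{Proof of the Main Theorem}

A deviating player can choose her position after observing the others. We therefore need a law of large numbers at a point that depends on the sample.

\begin{lemma}\label{lem:lln}
Let $\psi:\R^2\to\R$ be $L$-Lipschitz in each variable, and let $y^1,\dots,y^N$ be i.i.d.\ with finite variance $v$. Put $h(x)=\frac1N\sum_j\psi(x,y^j)-\E\psi(x,y^1)$. For every random variable $X$, however it depends on the sample,
\[
\E|h(X)|\le C(1+v+\E|X|)/\sqrt N .
\]
\end{lemma}

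\begin{proof}
We have $\E|h(0)|\le L\sqrt{v/N}$. The function $H=\sqrt N(h-h(0))$ is Lipschitz, vanishes at $0$, and satisfies $|(H^4)'|\le3H^4+(H')^4$. Hence, for all $x$,
\[
|H(x)|\le1+|x|+\frac{H(x)^4}{(1+|x|)^3}\le1+|x|+I,\qquad I:=\int_\R\frac{3H(z)^4+H'(z)^4}{(1+|z|)^3}\,dz .
\]
It remains to show that $\E I\le C(1+v)$. For i.i.d.\ variables $S_j$, the sum $N^{-1/2}\sum_j(S_j-\E S_j)$ has fourth moment at most $48\,\E S_1^4$. The difference quotients of $H$ are such sums with $|S_j|\le L$, so $\E H'(z)^4\le C$ for a.e.\ $z$ by Fatou's lemma. With $\bar y=\E y^1$, $H(z)$ is also such a sum, for
\[
S_j=\psi(z,y^j)-\psi(0,y^j)-\psi(z,\bar y)+\psi(0,\bar y),\qquad |S_j|\le2L\min(|z|,|y^j-\bar y|).
\]
The bound follows from $\int_\R\min(|z|,r)^4|z|^{-3}\,dz=2r^2$.
\end{proof}

The next estimate is the only one that involves the $N$-player system.

\begin{proposition}\label{prop:couple}
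Assume \emph{(A1)}, \emph{(A4)} and \emph{(A6)}. For every deviation $\xi\in\U$,
\[
|J^N(\xi)-J(\xi)|+|J^N_*-J(\xi^*)|\le C(1+\|\xi\|+\|\xi^*\|)/\sqrt N .
\]
\end{proposition}

\begin{proof}
We bound both terms by the same argument. Let $(X^i)$ solve \eqref{eq:N}, with or without the deviation. Set $Y^i=\bar X^i$ if player $i$ follows $\varphi$, and $Y^1=Y^\xi$ if player~1 deviates. Each $\Delta^i=X^i-Y^i$ starts at $0$ and is Lipschitz in time, because the noise and the deviating control cancel. Put $e(t)=\max_i\E|\Delta^i_t|$ and, for $\psi\in\{b_0,f_0\}$,
\[
D^i_\psi(t)=\frac1N\sum_j\psi(X^i_t,X^j_t)-\int\psi(Y^i_t,y)\,\mu_t(dy).
\]
Let $h_t$ be the function of Lemma~\ref{lem:lln} for the sample $(\bar X^j_t)_j$. By (A1),
\[
|D_\psi^i(t)|\le L|\Delta_t^i|+\frac LN\sum_j|\Delta^j_t|+\frac LN|Y^1_t-\bar X^1_t|+|h_t(Y^i_t)| .
\]
Lemma~\ref{lem:lln}, \eqref{eq:close} and \eqref{eq:var} then give
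\begin{equation}\label{eq:D}
\E|D^i_\psi(t)|\le2Le(t)+C\bigl(1+\E V_t(\xi)+\E V_t(\xi^*)\bigr)/\sqrt N .
\end{equation}

If player $i$ follows $\varphi$, then $\dot\Delta_t^i=D^i_{b_0}(t)+\varphi(t,X^i_t)-\varphi(t,Y^i_t)$. Multiply by $\sgn\Delta^i_t$ and integrate. By (A6),
\begin{equation}\label{eq:key}
|\Delta^i_t|+\int_0^t|\varphi(r,X^i_r)-\varphi(r,Y^i_r)|\,dr\le\int_0^t|D^i_{b_0}(r)|\,dr .
\end{equation}
If she deviates, then $\dot\Delta^i=D^i_{b_0}$, and \eqref{eq:key} holds without its second term. Gronwall's inequality for $e$, followed by \eqref{eq:D}, now shows that
\[
\E\int_0^T|D^1_\psi(t)|\,dt\le C(1+\|\xi\|+\|\xi^*\|)/\sqrt N,\qquad \psi\in\{b_0,f_0\}.
\]
For $\psi=f_0$ this bounds the difference of the running costs. The fuel costs are equal if player~1 deviates. If she does not, their difference is bounded through \eqref{eq:key} and the case $\psi=b_0$, since $\ell$ is Lipschitz.
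\end{proof}

\begin{proof}[Proof of Main Theorem a)]
For $\xi\in\U_\theta$ we have $\|\xi\|+\|\xi^*\|\le\theta T^2$, and $J(\xi)\ge J(\xi^*)$ by Lemma~\ref{lem:info}. Proposition~\ref{prop:couple} gives $J^N(\xi)\ge J^N_*-C(1+\theta)/\sqrt N$.
\end{proof}

\begin{proof}[Proof of Main Theorem b)]
Let $\xi$ be a deviation and $k=1+\|\xi\|$. By Propositions~\ref{prop:fuel} and~\ref{prop:couple},
\begin{equation}\label{eq:final}
J^N(\xi)-J^N_*\ge J(\xi)-J(\xi^*)-C_1k/\sqrt N .
\end{equation}
Proposition~\ref{prop:fuel} also gives $\E\int_0^TZ_t\,dt\le C$. So \eqref{eq:close} and \eqref{eq:coercive} imply
\[
J(\xi)-J(\xi^*)\ge J(\xi)-J(0)\ge\kappa k-C_2 .
\]
Let $N\ge N_0:=(2C_1/\kappa)^2$. If $k\ge2C_2/\kappa$, the right side of \eqref{eq:final} is nonnegative. Otherwise $k\le C$, and Theorem~\ref{thm:velocity}, with the exponent $p$ of Proposition~\ref{prop:fuel}, provides $\eta\in\U_\theta$ with $J(\xi)\ge J(\eta)-C\theta^{-\alpha}$. Since $J(\eta)\ge J(\xi^*)$ by Lemma~\ref{lem:info}, \eqref{eq:final} yields
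\[
J^N(\xi)\ge J^N_*-C/\sqrt N-C\theta^{-\alpha}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:initial}
Suppose the players start from arbitrary integrable $\mathcal F_0$-measurable states $\tilde x^i$, coupled with the i.i.d.\ sample $(x^i)$. The only change is a term $|\tilde x^i-x^i|$ on the right of \eqref{eq:key}. Both parts of the theorem then hold with $C\max_i\E|\tilde x^i-x^i|$ added to $\epsilon_N$.
\end{remark}

\section{Conclusion and discussion}\label{sec:discussion}

The error in $N$ comes from one coupling estimate, valid for both games. The error in $\theta$ comes from a single-player construction. We close by showing that neither coercivity nor the condition on the initial states can simply be dropped. Nothing in this section is used in the proof above.

{\bf Coercivity.}
Assume (A1), (A4) and (A6), and suppose that $\min(\gamma_1,\gamma_2)<0$ or $\inf\Psi=-\infty$. Fix $\theta$ and an MFG solution. By \eqref{eq:close}, a single jump of size $z$ has mean field cost $\ell(z)$ if made at time $T$, and $T\Psi(z)$ if made at time $0$, up to errors bounded in $z$. So $J$ is unbounded below on deterministic controls. For each of them, $J^N_*-J^N(\xi)\to J(\xi^*)-J(\xi)$ as $N\to\infty$, by Proposition~\ref{prop:couple}. Thus b) holds for no finite $\epsilon_\theta$.

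The only other way for (A7) to fail is that $\gamma_1,\gamma_2\ge0$ and $\Psi$ is bounded below without being coercive. We prove no positive result for b) in this case, and the next example shows that it can fail.

Both examples below satisfy (A1)--(A6), including the smoothness and strict nonlinearity required in \cite{CGL} and convexity of $f(\cdot,\mu)$ for every $\mu$. In both, (A5) holds with equality. The side condition on the Hamiltonian in \cite[(A5)(i)]{CGL} holds by concavity wherever the derivatives in it exist. The deviations do not depend on the state, so they are also monotone and Markovian.

\begin{example}\label{ex:border}
Take $b_0=0$, $\gamma_1=0$, $\gamma_2=1$ and $f_0(x,y)=q(x)+a(x,y)$, where
\[
q(1)=0,\qquad q'(x)=\min\Bigl(\arctan x-\frac\pi4,\,0\Bigr),\qquad a(x,y)=\tanh\frac{\arsinh y-\arsinh x}{4}.
\]
Then $q\ge0$, and $f_0$ is Lipschitz and decreasing in $x$. It is convex in $x$, because
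\[
\partial_{xx}a=\frac{1-a^2}{4(1+x^2)}\Bigl(\frac{x}{\sqrt{1+x^2}}-\frac a2\Bigr)
\]
is positive for $x\ge1$ and exceeds $-q''(x)=-1/(1+x^2)$ for $x<1$. Since $a$ is antisymmetric, (A5) holds with equality.

Moving up is free and lowers the running cost, so $\varphi\equiv\theta$ is optimal for every flow. Under it the players' states are i.i.d., and $J^N_*\ge0$ by antisymmetry. If player~1 instead jumps by $z$ at time $0$, her cost tends to $-T(N-1)/N$ as $z\to+\infty$. Therefore $\varphi$ is not an $\epsilon$-NE of (N-FV) for any $\epsilon<T/2$, whatever $\theta$ and $N\ge2$ may be.
\end{example}

{\bf Initial states.}
Permutation invariance does not suffice, even if each initial state has law $\mu_0$ and (A7) holds.

\begin{example}
Take $T=\gamma_1=\gamma_2=1$, $\theta\ge1$, $f_0(x,y)=g(x)=\sqrt{1+x^2}$, $b_0(x,y)=K\sin(x-y)$ and $\mu_0=\frac12(\delta_\pi+\delta_{2\pi})$. If $\mu_t$ is the law of $x^1+\sigma W^1_t$, then $b(\cdot,\mu_t)=0$. Since $|g'|\le1$, this flow and $\varphi\equiv0$ solve (MFG-BD).

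Now start all players at one common point drawn from $\mu_0$, and first set $\sigma=0$. Under $\varphi$ nobody moves. Let player~1 instead push down at unit speed until time $1/10$. The others move by at most $K/N$, and her distance below them solves
\[
\dot d=K\sin d+\mathbf 1_{[0,1/10]},\qquad d(0)=0 .
\]
As $K\to\infty$, $d(t)\to\pi$ boundedly for each $t>0$. Letting $N\to\infty$ and then $K\to\infty$, her expected gain tends to $\frac12(g(2\pi)-g(0))-\frac1{10}>2$. Fix a large $K$. By Gronwall's inequality, restoring the noise changes both costs by $O(\sigma)$, uniformly in $N$. So for a small $\sigma>0$ her gain exceeds $1$ for all large $N$ and all $\theta\ge1$.
\end{example}

We have made no attempt to optimize the exponent $\alpha$, and we leave the best rate in $\theta$ open.

\end{document}
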